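# Exact rates of convergence for the Nelder–Mead method with damped reflection and the minimizer as a vertex

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han and Neumann studied the Nelder–Mead method for $f(\mathbf x)=\mathbf x^{\mathrm T}\mathbf x$ on $\mathbb R^n$, with the minimizer as a vertex, through recurrences that presuppose a 'favorable' ordering of the vertices. We keep their problem and drop the ordering assumption. For each reflection parameter $0<\alpha<1$, we construct an open set of initial simplices that follow such a recurrence. If $n$ is odd, or large in terms of $\alpha$, no run has a slower rate. For fixed $\alpha<1$ and large $n$, a matching lower bound shows that every well-conditioned initial simplex has exactly this rate, and that every initial simplex has it when $\alpha<1/4$. The best worst-case rate over $0<\alpha<1$ is $1-(\sqrt6+o(1))n^{-3/2}$. For the standard parameters, where $\alpha=1$, we do not determine the rate, but show that the contraction recurrences cannot persist in high dimensions.

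*Keywords:* Nelder–Mead method; Effect of dimensionality; Rate of convergence; Lower bound

*AMS Subject Classification:* 90C56; 90C30; 65K05

## 1. Introduction

We consider the simplex method of Nelder and Mead [9] for the problem

$$\min f(\mathbf x)=\mathbf x^{\mathrm T}\mathbf x,\qquad \mathbf x\in\mathbb R^n, \tag{1}$$

started from a nondegenerate simplex $S_0=[\mathbf 0,\mathbf v_1,\dots,\mathbf v_n]$. We call such a simplex *anchored*. Let $S_k$ be the $k$th simplex and $\sigma_k$ the largest norm of its vertices. The rate of convergence is

$$\rho(S_0,n)=\limsup_{k\to\infty}(\sigma_k/\sigma_0)^{1/k}.$$

Han and Neumann [4] introduced this model to explain why the method deteriorates as $n$ grows. They assume the *favorable ordering*, in which each new vertex becomes the second best. If one type of step is repeated, the vertices then satisfy a linear recurrence. For outside and inside contractions, the largest moduli $L_{\rm oc}(n)$ and $L_{\rm ic}(n)$ of the characteristic roots tend to 1; see also ref. [5]. Actual runs with a known rate are exhibited in ref. [4] only for $n=1$ and $n=2$. This leaves open whether the recurrences occur in higher dimensions, and whether other runs are slower or faster.

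Most of the remaining theory concerns low dimensions. Lagarias *et al.* [7] treat $n\le2$, and McKinnon [8] uses a recurrence to construct nonconvergent planar examples. Lagarias, Poonen and Wright [6] prove planar convergence for the method without expansions, assuming a positive definite Hessian and bounded level sets. Galántai [2] gives a convergence theorem whose key assumption is verified for $n\le8$. In general dimension, Gao and Han [3] prove a descent property of expansions and contractions for uniformly convex functions. Cao, Hu and Wang [1] obtain an $O(n^2\log(1/\varepsilon))$ bound on strongly convex functions for a different method, which keeps its simplex regular. We know of no earlier exact rate for the Nelder–Mead iteration in arbitrary dimension.

We determine such rates when the reflection parameter satisfies $0<\alpha<1$. The rules of the method are unchanged, and the other parameters are arbitrary. Let $L(n,\alpha)$ be the largest modulus of a zero of

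$$p(\mu)=n\mu^n-(1+\alpha)(\mu^{n-1}+\dots+\mu)+n\alpha, \tag{2}$$

so that $L(n,\frac12)=L_{\rm oc}(n)$. Let $\rho^*(n,\alpha)$ be the supremum of $\rho(S_0,n)$ over anchored simplices. Our main results are as follows.

* The favorable case is the worst case. It occurs on an open set of anchored simplices, and $\rho^*(n,\alpha)=L(n,\alpha)$ if $n$ is odd or $n\ge n_0(\alpha)$ (Theorem 3.4).
* No $\alpha<1$ gives a worst-case rate better than $1-(\sqrt6+o(1))n^{-3/2}$, and $\alpha=1-\sqrt{6/n}$ attains this rate (Theorem 3.6).
* For fixed $\alpha$ and large $n$, we have $\rho(S_0,n)=L(n,\alpha)$ for every well-conditioned anchored simplex, including the regular and coordinate simplices. If $\alpha<1/4$, this holds for every anchored simplex (Theorem 3.7).

Section 2 recalls the method, Section 3 contains the results and their proofs, and Section 4 discusses what remains open.

## 2. The Nelder–Mead simplex method

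We use the formulation in ref. [4], with $n\ge2$, reflection parameter $0<\alpha\le1$, and contraction parameter $0<\gamma<1$. The standard values are $\alpha=1$ and $\gamma=\frac12$. Throughout, $N=n+1$.

Sort the vertices so that $\mathbf v_0=\mathbf 0$ and the values $f_j=f(\mathbf v_j)$ are nondecreasing. Ties may be broken in any way. Put

$$\bar{\mathbf v}=\frac1n\sum_{j=1}^{n-1}\mathbf v_j,\qquad \mathbf d=\mathbf v_n-\bar{\mathbf v},\qquad \mathbf v_{\rm r}=\bar{\mathbf v}-\alpha\mathbf d,\qquad f_{\rm r}=f(\mathbf v_{\rm r}).$$

No expansion is tried, because $\mathbf v_0$ is the minimizer. Convexity gives $f(\bar{\mathbf v})<f_{n-1}$, so every contraction that is tried is accepted and no shrink occurs. Thus an iteration replaces $\mathbf v_n$ by

$$\mathbf v'=\bar{\mathbf v}-\tau\mathbf d,\qquad 
\tau=\begin{cases}\alpha & \text{if } f_{\rm r}<f_{n-1}\quad\text{(reflection)},\\ \alpha\gamma&\text{if } f_{n-1}\le f_{\rm r}<f_n\quad\text{(outside contraction)},\\ -\alpha\gamma&\text{if } f_{\rm r}\ge f_n\quad\text{(inside contraction)}.\end{cases}\tag{3}$$

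The new simplex is anchored, and convexity shows that in all three cases

$$|\tau|\le\alpha,\qquad f(\mathbf v')\le f_{\rm r},\qquad f(\mathbf v')<f_n. \tag{4}$$

Statements (3) and (4) hold for every strictly convex function minimized at $\mathbf 0$. In ref. [7], the inside contraction has $\tau=-\gamma$. Our proofs cover that convention when $\gamma\le\alpha$.

Unless stated otherwise, $f$ is the function (1), so $\sigma_k$ is nonincreasing. Let $\mathbf s=\sum_j\mathbf v_j$ and $\Delta=f_n-\|\bar{\mathbf v}\|^2$. A prime denotes a value after the step. Direct computation gives

$$\mathbf s=N\bar{\mathbf v}+\mathbf d,\qquad \mathbf s'=N\bar{\mathbf v}-\tau\mathbf d, \tag{5}$$

$$f_n-f_{\rm r}=(1+\alpha)(\Delta-\alpha\|\mathbf d\|^2). \tag{6}$$

We also use the quadratic form from the proof of Theorem 3.3 in ref. [4], summed over the coordinates and divided by $N$:

$$E=\sum_{j=1}^n\|\mathbf v_j\|^2-\frac{\|\mathbf s\|^2}N=\sum_{j=0}^n\Big\|\mathbf v_j-\frac{\mathbf s}N\Big\|^2=\sum_{j=0}^{n-1}\|\mathbf v_j-\bar{\mathbf v}\|^2+\frac nN\|\mathbf d\|^2 .$$

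These three expressions imply

$$E-E'=\frac nN(1-\tau^2)\|\mathbf d\|^2, \tag{7}$$

$$\frac{\sigma^2}2\le E\le n\sigma^2,\qquad E\le n\big(f_{n-1}-\|\bar{\mathbf v}\|^2\big)+\frac nN\|\mathbf d\|^2. \tag{8}$$

Identity (7) is purely algebraic, so it also holds for the components of the vertices in any fixed direction. We write $M_k=[\mathbf v_1\cdots\mathbf v_n]$ for the matrix of the sorted nonzero vertices of $S_k$. Matrix norms are spectral norms.

## 3. The effect of dimensionality

### 3.1 *Recurrence formulas*

Let $R$ be the $n\times n$ matrix defined by

$$[\mathbf v_1\ \cdots\ \mathbf v_n]\,R=[\mathbf v_{\rm r}\ \ \mathbf v_1\ \cdots\ \mathbf v_{n-1}].$$

It describes a reflection under the favorable ordering. Its characteristic polynomial is $p/n$, so its spectral radius is $L=L(n,\alpha)$. Formally setting $\alpha=\frac12$ or $\alpha=-\frac12$ gives the outside or inside contraction recurrence of ref. [4].

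Note that $p(1)=1+\alpha>0$. Let $\ell$ be the largest zero of $p$ in $(0,1)$, with $\ell=0$ if there is none.

**LEMMA 3.1** *Uniformly for $|\alpha|\le1$ and $0\le z\le1$,*

$$p(e^{-z/n})=1+\alpha-\frac{1-\alpha}2\,nz+\frac{2-\alpha}6\,nz^2+O(z+nz^3). \tag{9}$$

*For fixed $-1<\alpha<1$, as $n\to\infty$,*

$$\ell=1-\Big(\frac{2(1+\alpha)}{1-\alpha}+o(1)\Big)\frac1{n^2}. \tag{10}$$

*Proof* Expanding each power in equation (2) to second order in $z$ gives equation (9). Hence $p(e^{-y/n^2})\to1+\alpha-(1-\alpha)y/2$, uniformly for bounded $y\ge0$. The smallest positive zero in $y$ therefore tends to $2(1+\alpha)/(1-\alpha)$. ■

For $0<\alpha<1$, put $A=N+\alpha$ and $B=1+N\alpha$, so that $AB-n^2\alpha=N(1+\alpha)^2$. Define

$$P(\mu)=\mu^n(A-n\mu)-(B\mu-n\alpha),\qquad Q(\mu)=\mu^n(A+n\mu)-(B\mu+n\alpha).$$

Then $P(\mu)=(1-\mu)p(\mu)$. The function $Q$ is convex on $[0,\infty)$ and $Q(0)<0<Q(1)$, so it has a unique positive zero $\nu$. Set

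$$\Lambda=\max(\ell,\nu)<1.$$

Both $P$ and $Q$ are positive on $(\Lambda,1)$. Since $AB>n^2\alpha$, the middle expression below increases with $\mu$, and

$$\frac{n\alpha}A\le\frac{B\mu+n\alpha}{A+n\mu}\le\alpha+\frac{1-\alpha^2}{2n+1+\alpha}\qquad(0\le\mu\le1). \tag{11}$$

At $\mu=\nu$, that expression equals $\nu^n$. Finally, the moduli of the zeros of $p$ have product $\alpha$, so

$$L\ge\max(\ell,\alpha^{1/n}). \tag{12}$$

### 3.2 *The standard parameters*

We first explain why the recurrence with rate $L_{\rm oc}(n)$ has to be realized by damped reflections. The lower bound below is immediate from the volume formula of ref. [7].

**CLAIM 3.2** *Let $\alpha=1$ and $\gamma=\frac12$. If $S_0$ is anchored and $c$ of the first $k$ steps are contractions, then*

$$2^{-c/n}|\det M_0|^{1/n}\le\sigma_k\le\sqrt{2n}\,\Big(1-\frac3{4(n+2)}\Big)^{c/2}\sigma_0 .$$

*For all sufficiently large $n$, no anchored run eventually follows either contraction recurrence of ref. [4].*

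*Proof* Each step multiplies $|\det M_k|$ by $|\tau|$, so Hadamard's inequality gives the lower bound.

At a contraction, $\|\bar{\mathbf v}\|^2+\|\mathbf d\|^2=(f_n+f_{\rm r})/2\ge f_{n-1}$. By inequalities (8), $E\le n(n+2)\|\mathbf d\|^2/N$. Equation (7) then gives $E'\le(1-\frac3{4(n+2)})E$. Reflections preserve $E$, and the upper bound follows.

In particular, a run that eventually only contracts has $\rho\le1-\frac3{8(n+2)}$. A run that eventually follows one of the two recurrences has $\rho=L(n,\pm\frac12)$, since $M_k$ is nonsingular. By equation (10), this is at least $1-O(n^{-2})$, which is a contradiction for large $n$. ■

For $n=32$, the upper bound on the rate of repeated contractions is already below $0.989$, whereas $L_{\rm oc}\approx0.9935$ and $L_{\rm ic}\approx0.9993$ [4]. In the rest of Section 3, we assume $0<\alpha<1$.

### 3.3 *The worst-case rate of convergence*

For $0<\lambda<1$ and any ordered tuple $V=[\mathbf v_1\cdots\mathbf v_n]$, define

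$$\Phi(V)=\sum_{j=1}^n\lambda^{2j}\|\mathbf v_j\|^2-\kappa\|\mathbf s\|^2,\qquad 
\kappa=\frac{B^2\lambda^2-n^2\alpha^2+\lambda^{2n}(A^2-n^2\lambda^2)}{2N^2(1+\alpha)^2}.$$

Geometric weights are a standard device for recurrences with delay. Here we attach them to the *rank* of a vertex rather than its age, so that the sorting step can only decrease $\Phi$.

**LEMMA 3.3** *We have $L\le\Lambda$. Moreover, let $\Lambda<\lambda<1$ and*

$$\theta=\frac{\min\{\lambda P(\lambda),\,Q(\lambda)^2\}}{4N^2}>0 .$$

*Then $0<N\kappa\le\lambda^2$, and every tuple $V$ satisfies*

$$\Phi(VR)\le\lambda^2\Phi(V),\qquad \lambda^{2n}\max_j\|\mathbf v_j\|^2\le\Big(1+\frac2{N\theta}\Big)\Phi(V). \tag{13}$$

*Proof* Fix $\lambda\in(\Lambda,1)$. Since $Q(\lambda)>0$, inequalities (11) give $\lambda^n>n\alpha/A$. The numerator of $\kappa$ is therefore at least $\lambda^2(B^2-n^4\alpha^2/A^2)>0$. Also,

$$N\kappa=\lambda^2\,\frac{\chi(\lambda^2)}{\chi(1)},\qquad \chi(z)=B^2-\frac{n^2\alpha^2}z+z^{n-1}(A^2-n^2z), \tag{14}$$

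where $\chi(1)=2N(1+\alpha)^2$. As $(n-1)A^2>n^3$ for $n\ge2$, the derivative

$$\chi'(z)=n^2\alpha^2z^{-2}+z^{n-2}\big((n-1)A^2-n^3z\big) \tag{15}$$

is positive on $(0,1]$. Thus $N\kappa\le\lambda^2$.

Let $\mathbf s_{\rm r}=N\bar{\mathbf v}-\alpha\mathbf d$ be the sum of the tuple $VR$. Define $\mathbf a$ and $\mathbf b$ by $\mathbf s=\mathbf a-\mathbf b$ and $\mathbf s_{\rm r}=\lambda(\mathbf a+\mathbf b)$. By equation (5),

$$\begin{aligned}N(1+\alpha)\mathbf v_n&=A\mathbf s-n\mathbf s_{\rm r}=(A-n\lambda)\mathbf a-(A+n\lambda)\mathbf b,\\ N(1+\alpha)\mathbf v_{\rm r}&=B\mathbf s_{\rm r}-n\alpha\mathbf s=(B\lambda-n\alpha)\mathbf a+(B\lambda+n\alpha)\mathbf b.\end{aligned}$$

The choice of $\kappa$ cancels the cross terms in the following identity:

$$\Phi(V)-\lambda^{-2}\Phi(VR)=\lambda^{2n}\|\mathbf v_n\|^2-\|\mathbf v_{\rm r}\|^2+4\kappa\,\mathbf a^{\mathrm T}\mathbf b=\theta_1\|\mathbf a\|^2+\theta_2\|\mathbf b\|^2, \tag{16}$$

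where

$$\theta_1=\frac{P(\lambda)\,[\lambda^n(A-n\lambda)+B\lambda-n\alpha]}{N^2(1+\alpha)^2},\qquad \theta_2=\frac{Q(\lambda)\,[\lambda^n(A+n\lambda)+B\lambda+n\alpha]}{N^2(1+\alpha)^2}.$$

Since $\lambda^n>n\alpha/A$, the first bracket is at least $\lambda(AB-n^2\alpha)/A\ge\lambda$. The second is at least $Q(\lambda)$. Hence $\theta_1,\theta_2\ge\theta$, which proves the first inequality in (13).

Now let $p(\mu)=0$ and take $V=[\mu^{n-1}\cdots\mu\ \ 1]$, with entries in $\mathbb C=\mathbb R^2$. Then $VR=\mu V$. If $|\mu|=\lambda$, the left side of equation (16) vanishes. This forces $\mathbf a=\mathbf b=\mathbf 0$, contradicting $\mathbf v_n=1$. If $|\mu|\ge1$, then $E(VR)\ge E(V)$, so $\mathbf d=\mathbf 0$ by equation (7). This gives $\mu^n=1$ and

$$p(\mu)=(1+\alpha)(n-\mu-\dots-\mu^{n-1})\ne0,$$

again a contradiction. As $\lambda\in(\Lambda,1)$ was arbitrary, $L\le\Lambda$.

It follows that $\Phi(V)\ge\lambda^{-2k}\Phi(VR^k)\to0$, so $\Phi$ is nonnegative. Equation (16) now gives $\Phi(V)\ge\theta(\|\mathbf a\|^2+\|\mathbf b\|^2)\ge\theta\|\mathbf s\|^2/2$. The second inequality in (13) follows from $\lambda^{2n}\max_j\|\mathbf v_j\|^2\le\Phi(V)+\|\mathbf s\|^2/N$. ■

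**THEOREM 3.4** *Let $n\ge2$, $0<\alpha<1$ and $0<\gamma<1$.*

1. *There is a nonempty open set of anchored simplices from which every step is a reflection, the ordering is always favorable, and $\rho(S_0,n)=L(n,\alpha)$.*
2. *For every anchored $S_0$ and every $\lambda\in(\Lambda,1)$,*
$$\sigma_k\le\sqrt{n+2/\theta}\;\lambda^{k-n}\sigma_0\qquad(k\ge0). \tag{17}$$
3. *Consequently $L\le\rho^*(n,\alpha)\le\Lambda$. We have*
$$\rho^*(n,\alpha)=L(n,\alpha)$$
*if $n$ is odd or $\ell\ge\nu$. The latter holds for all $n\ge n_0(\alpha)$. In the remaining cases, $\alpha\le\rho^*(n,\alpha)^n\le\alpha+(1-\alpha^2)/(2n)$.*

*Proof* 1. Choose $r\in(L,1)$ and form the usual solution of the discrete Lyapunov equation,

$$\Gamma=\sum_{k\ge0}r^{-2k}(R^k)^{\mathrm T}R^k .$$

It is positive definite, and $R^{\mathrm T}\Gamma R=r^2(\Gamma-I)$. Hence $\|\Gamma^{1/2}R\mathbf y\|\le r\|\Gamma^{1/2}\mathbf y\|$ for every $\mathbf y$. Take

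$$M_0=Z\Gamma^{1/2},\qquad \|Z\|\,\|Z^{-1}\|<1/r .$$

These matrices form a nonempty open set. The vectors $\mathbf v^{(k)}=M_0R^k\mathbf e_n$ have strictly decreasing norms, and the columns of $M_0R^k$ are $\mathbf v^{(k+n-1)},\dots,\mathbf v^{(k)}$. The reflection point of this simplex is $\mathbf v^{(k+n)}$. It is accepted and becomes second best. By induction, $M_k=M_0R^k$. Since $M_0$ is nonsingular, $\rho(S_0,n)=\lim\|R^k\|^{1/k}=L$.

2. Consider any step of the method. By equation (5),

$$\lambda^2\|\mathbf v'\|^2-\kappa\|\mathbf s'\|^2=(\lambda^2-N\kappa)f(\mathbf v')+n\kappa\tau^2\|\mathbf d\|^2-nN\kappa\|\bar{\mathbf v}\|^2. \tag{18}$$

By (4) and Lemma 3.3, the right side is at most its value at $\tau=\alpha$. Therefore

$$\Phi([\mathbf v'\ \mathbf v_1\cdots\mathbf v_{n-1}])\le\Phi(M_kR).$$

Sorting preserves $\mathbf s'$ and pairs the smallest norms with the largest weights, so it does not increase $\Phi$. We obtain

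$$\Phi(M_{k+1})\le\lambda^2\Phi(M_k). \tag{19}$$

Inequality (17) follows from (13) and $\Phi(M_0)\le n\sigma_0^2$.

3. Parts 1 and 2 give $L\le\rho^*\le\Lambda$. If $\ell\ge\nu$, then $\Lambda=\ell\le L$. For fixed $\alpha$, this happens for large $n$, since $\ell^n\to1$ by (10) and $\nu^n\le\alpha+o(1)$ by (11). If $n$ is odd, then $P(-\mu)=-Q(\mu)$, so $-\nu$ is a zero of $p$ and again $\Lambda\le L$. The last assertion follows from (11) and (12). ■

Han and Neumann motivate the function (1) as a local model for smooth functions. For damped reflection, this can be made precise.

**COROLLARY 3.5** *Let $0<\alpha<1$. Part 3 of Theorem 3.4 remains valid for any strictly convex $C^2$ function on $\mathbb R^n$ that is minimized at $\mathbf 0$ and has a positive definite Hessian there.*

*Proof* After subtracting a constant and changing variables linearly, we have $f(\mathbf x)=(1+o(1))\|\mathbf x\|^2$ as $\mathbf x\to\mathbf 0$. With $Z$ a sufficiently small multiple of $I$, the example above has strictly decreasing values $f(\mathbf v^{(k)})$. It therefore still has rate $L$.

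For any anchored run, equation (7) shows that the simplices are bounded and that $\mathbf d\to\mathbf 0$. Convexity gives $f_n/n\le f_n-f(\bar{\mathbf v})\to0$, so $\sigma_k\to0$. The comparison in equation (18) and the sorting argument then hold with errors $o(\sigma_k^2)$. By (13), $\Phi(M_{k+1})\le(\lambda^2+o(1))\Phi(M_k)$ for every $\lambda\in(\Lambda,1)$. Hence $\rho\le\Lambda$. ■

### 3.4 *The best reflection parameter below one*

For fixed $\alpha$, the worst-case rate is $1-\Theta(n^{-2})$ by equation (10). We now determine how much is gained by letting $\alpha$ depend on $n$.

**THEOREM 3.6** *For problem (1) with anchored initial simplices, uniformly in $\gamma\in(0,1)$,*

$$\inf_{0<\alpha<1}\rho^*(n,\alpha)=1-\frac{\sqrt6+o(1)}{n^{3/2}} .$$

*If $\alpha=1-\sqrt{6/n}$ and $0<y<\sqrt6$, then for all $n\ge n_0(y)$, all anchored $S_0$ and all $k$,*

$$\sigma_k\le n^2\exp(-yk\,n^{-3/2})\,\sigma_0 .$$

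*Proof* Put $\lambda=\exp(-yn^{-3/2})$ and $\alpha=1-a/\sqrt n$. By equation (9),

$$p(\lambda)=2-\frac{ay}2+\frac{y^2}6+o(1), \tag{20}$$

uniformly for bounded $a,y\ge0$.

For the lower bound, fix $y>\sqrt6$. If $\alpha\ge\lambda^n$, then $L\ge\lambda$ by (12). At $\alpha=\lambda^n$, we have $a\to y$ and $p(\lambda)\to2-y^2/3<0$. As $p(\lambda)$ increases with $\alpha$, for large $n$ it is negative for all $\alpha\le\lambda^n$. For these $\alpha$, we have $L\ge\ell>\lambda$. Thus $\rho^*(n,\alpha)\ge\lambda$ for every $\alpha\in(0,1)$.

For the upper bound, take $a=\sqrt6$ and fix $0<y<\sqrt6$. The limit in equation (20) is $(y-\sqrt6)(y-2\sqrt6)/6$. Hence, for large $n$, $p$ is bounded below on $[\lambda,1]$ by a positive constant. Also, (11) gives

$$Q(\lambda)\ge(A+n\lambda)\big(\sqrt6-y+o(1)\big)n^{-1/2}.$$

Therefore $\lambda>\Lambda$ and $1/\theta=O(n^{7/2})$. Since $\lambda^{-n}\to1$, inequality (17) completes the proof. ■

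The recurrence $R$ is successive over-relaxation, with factor $1+\alpha$, for the matrix $NI-\mathbf 1\mathbf 1^{\mathrm T}$. The balance above is analogous to Young's choice of the relaxation factor [10]. Theorem 3.4 transfers it to the Nelder–Mead method, which chooses its own order and types of steps.

As a numerical illustration, $n=32$ and $\alpha=\frac23$ give $\Lambda\approx0.9878$. This bounds the rate of every anchored run. The mean rate measured in ref. [4] for the standard parameters in this dimension is $0.9912$.

### 3.5 *A lower bound for prescribed initial simplices*

We now show that, for fixed $\alpha$, the worst rate is not confined to specially chosen simplices. Let $h$ be the distance from $\mathbf 0$ to the hyperplane through the other $n$ vertices of $S_0$.

**THEOREM 3.7** *Fix $0<\alpha<1$. There is $n_0(\alpha)$ such that the following holds for $n\ge n_0(\alpha)$ and every $\gamma\in(0,1)$. Suppose that $S_0$ is anchored and that*

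$$\text{(a)}\ \ \alpha<\tfrac14\qquad\text{or}\qquad\text{(b)}\ \ \|M_0\|\le n^{0.7}h .$$

*Then $\sigma_k\ge h\,L(n,\alpha)^k$ for all $k$, and*

$$\rho(S_0,n)=L(n,\alpha)=1-\Big(\frac{2(1+\alpha)}{1-\alpha}+o(1)\Big)\frac1{n^2}.$$

*In case (a), the lower bound on $\sigma_k$ holds for every strictly convex function minimized at $\mathbf 0$.*

Condition (b) is what we mean by *well-conditioned*. The regular simplex and $[\mathbf 0,\mathbf e_1,\dots,\mathbf e_n]$ both have $\|M_0\|=\sqrt n\,h$. In general $h\sqrt n\ge\|M_0^{-1}\|^{-1}$, so (b) holds whenever $M_0$ has condition number at most $n^{1/5}$. For $\alpha=\frac12$ and large $n$, all these simplices have rate exactly $L_{\rm oc}(n)$.

The proof uses the following inequality. From now on, $n$ is large enough that $L=\ell=\Lambda$.

**LEMMA 3.8** *Fix $0<\alpha<1$ and $0<T<(1-\alpha)/\alpha$. For large $n$, there is $q<n$ such that*

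$$G(\tau,t):=\log\frac{1-\tau t}{1+t}-q\log\frac{N-\tau t}{N+t}\ \ge\ (n-q)\log L$$

*whenever $|\tau|\le\alpha$, $t>-1$, and either $\tau\le0$ or $t\le T$.*

*Proof* The hypotheses imply $1-\tau t>0$. Since $p(L)=0$, the number $t_*=(1-L^n)/(\alpha+L^n)$ satisfies

$$\frac{1-\alpha t_*}{1+t_*}=L^n,\qquad \frac{N-\alpha t_*}{N+t_*}=L .$$

By equation (10), $t_*=(2+o(1))/((1-\alpha)n)$. Define

$$w(\tau,t)=\frac{(N+t)(N-\tau t)}{N(1+t)(1-\tau t)},\qquad q=w(\alpha,t_*)=n-1+o(1).$$

Then $G(\alpha,t_*)=(n-q)\log L$. Differentiation shows that $\partial G/\partial t$ has the sign of $q-w(\tau,t)$.

*Case 1: $\tau=\alpha$.* This sign is that of the concave quadratic

$$qN(1+t)(1-\alpha t)-(N+t)(N-\alpha t).$$

One of its zeros is $t_*\to0$. The sum of its zeros is

$$\frac{(1-\alpha)N(q-1)}{\alpha(qN-1)}\to\frac{1-\alpha}\alpha,$$

so the other zero exceeds $T$ for large $n$. Thus $t_*$ minimizes $G(\alpha,\cdot)$ on $(-1,T]$.

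*Case 2: $|\tau|\le\alpha$ and $t\le T$.* Put $\mu=(N-\tau t)/(N+t)$. By continuity, $\mu=(N-\alpha\tilde t)/(N+\tilde t)$ for some $\tilde t$ between $0$ and $t$. The number $1-\mu$ has the sign of $t$, and $(N+t)/(1+t)$ decreases with $t$. Hence

$$\frac{1-\tau t}{1+t}=1-(1-\mu)\frac{N+t}{1+t}\ \ge\ 1-(1-\mu)\frac{N+\tilde t}{1+\tilde t}=\frac{1-\alpha\tilde t}{1+\tilde t}.$$

So $G(\tau,t)\ge G(\alpha,\tilde t)$, and Case 1 applies.

*Case 3: $\tau\le0$ and $t\ge T$.* Here $w(\tau,t)\le(N+T)/(1+T)<q$ for large $n$. So $G(\tau,t)\ge G(\tau,T)$, and Case 2 applies. ■

*Proof of Theorem 3.7* Let $\mathbf u$ be the unit vector with $\mathbf u^{\mathrm T}\mathbf v_j=h$ at the nonzero vertices of $S_0$, and scale so that $h=1$. At any iteration, call $x_j=\mathbf u^{\mathrm T}\mathbf v_j$, $1\le j\le n$, the *heights*, and put $X=\sum_jx_j$.

If the heights are positive, then $\bar x=\mathbf u^{\mathrm T}\bar{\mathbf v}>0$ and $t=\mathbf u^{\mathrm T}\mathbf d/\bar x>-1$. Moreover,

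$$x_n=\bar x(1+t),\quad x'=\bar x(1-\tau t),\quad X=\bar x(N+t),\quad X'=\bar x(N-\tau t). \tag{21}$$

Fix $T$ as in Lemma 3.8, with $T>3$ in case (a). Call a step *safe* if it starts from positive heights and has $\tau\le0$ or $t\le T$. A safe step keeps the heights positive, and it changes $\sum_j\log x_j-q\log(X/n)$ by $G(\tau,t)$. This quantity is initially zero. By the arithmetic–geometric mean inequality, it is at most $(n-q)\log(X/n)$. Therefore, by Lemma 3.8,

$$\text{if the first $k$ steps are safe, then}\quad \sigma_k\ge X_k/n\ge L^k. \tag{22}$$

In view of Theorem 3.4, it remains to show that every step is safe.

*Case (a).* We show by induction that the heights are positive and that

$$J=\sum_{j=1}^n\frac1{x_j}-\frac{N^2}X\le0 .$$

Both statements hold initially. If they hold before a step, the Cauchy–Schwarz inequality gives

$$\frac{N^2}{\bar x(N+t)}\ge\sum_{j<n}\frac1{x_j}\ge\frac{(n-1)^2}{n\bar x}\ge\frac{n-2}{\bar x}.$$

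Hence $t\le3N/(n-2)\le T$ for large $n$, and the step is safe. By equation (21),

$$J'-J=-\frac{(1+\tau)\,n\,t^2\,[N(1-\tau)-(N+1)\tau t]}{\bar x(1+t)(1-\tau t)(N+t)(N-\tau t)} .$$

If $\tau>0$, the bracket is at least $N(1-\alpha)-(N+1)\alpha T$, which is positive for large $n$. If $\tau\le0$, it is at least $N-|\tau|>0$. So $J'\le0$. This argument uses only the form of the step and $|\tau|\le\alpha$, so it applies to every strictly convex function minimized at $\mathbf 0$.

*Case (b).* Below, $C$ denotes constants depending only on $\alpha$. We first treat an initial period of order $n^2$ steps, and then use the upper bound (19) to control all later steps.

*Step 1: the initial period is safe.* Put $m=\lfloor\varepsilon n^2\rfloor$. By equation (10), we can fix $\varepsilon=\varepsilon(\alpha)>0$ so that $L^{-6m}\le1+T^2/4$ for large $n$.

Let $k\le3m$, and suppose that the first $k$ steps are safe. Equation (7), applied to the heights, gives

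$$\sum_j\Big(x_j-\frac Xn\Big)^2+\frac{X^2}{nN}=\sum_jx_j^2-\frac{X^2}N\le\frac nN .$$

Together with (22), this yields $|x_n-X/n|\le\sqrt{1-L^{2k}}\le(T/2)X/n$. Thus

$$1+t=\frac{nx_n}{X-x_n}\le\frac{1+T/2}{1-(1+T/2)/n}\le1+T$$

for large $n$. By induction, the step from $S_k$ is safe for every $k\le3m$.

*Step 2: $E_{2m}\le CK^2$, where $K=n^{0.21}$.* Put $k_1=\lceil12N\log n/(1-\alpha^2)\rceil$, so $k_1\le m$ for large $n$. For each unit vector $\mathbf y$, equation (7) gives $\sum_k(\mathbf y^{\mathrm T}\mathbf d_k)^2\le C\|M_0\|^2$. Since $\mathbf s_{k+1}-\mathbf s_k=-(1+\tau_k)\mathbf d_k$, the Cauchy–Schwarz inequality shows that

$$\|\mathbf s_k\|\le\big(\sqrt n+C\sqrt{k_1}\big)\|M_0\|\le NK\qquad(k\le k_1).$$

Suppose that $\sigma_{k_1}>2K$. Then for $k\le k_1$,

$$\|\mathbf d_k\|\ge\|\mathbf v_n-\mathbf s_k/N\|\ge\sigma_k/2 .$$

By (7) and (8), $E_{k+1}\le(1-\frac{1-\alpha^2}{4N})E_k$ for these $k$. As $E_0\le n^{2.4}$, we get $\sigma_{k_1}^2\le2E_{k_1}\le2n^{-0.6}$, a contradiction. Hence $\sigma_{k_1}\le2K$.

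At every step, (4) and (6) give $\Delta\le f_n-f(\mathbf v')+\|\mathbf d\|^2$. By (8),

$$E\le n\big(f_n-f(\mathbf v')\big)+N\|\mathbf d\|^2 .$$

Sum this over $k\ge k_1$. The first terms telescope in the sum of the vertex values, and the second terms are controlled by (7). We obtain

$$\sum_{k\ge k_1}E_k\le n^2\sigma_{k_1}^2+CNE_{k_1}\le Cn^2K^2 .$$

Since $E_k$ is nonincreasing, the left side is at least $mE_{2m}$. This proves the assertion.

*Step 3: $E_k\le CK^2L^{2k}$ for $k\ge2m$.* By continuity, inequality (19) holds at $\lambda=L$. We show that $\Phi$ and $E$ are comparable for this $\lambda$.

Put $\eta=1-L^2=O(n^{-2})$. Equation (15) gives $\chi'=(1+\alpha)^2n^2+O(n)$ on $[L^2,1]$. Using (14), we find

$$N\kappa=1-\frac{n\eta}2+O(n^{-2}),\qquad W:=\sum_{j=1}^nL^{-2j}=n\Big(1+\frac{n\eta}2+O(n^{-2})\Big).$$

Hence $1-\kappa W=1/N+O(n^{-2})$. Write $F=\sum_jf_j$. The Cauchy–Schwarz inequality gives both $\|\mathbf s\|^2\le W\sum_jL^{2j}f_j$ and $\|\mathbf s\|^2\le nF$. Consequently, for large $n$,

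$$\Phi\ge\frac F{3n},\qquad E\ge\frac FN,\qquad |\Phi-E|\le\big(1-L^{2n}+|N\kappa-1|\big)F\le\frac{CF}n .$$

Thus $E\le C\Phi$ and $\Phi\le CE$. The assertion follows from (19), Step 2, and $L^{-4m}\le C$.

*Step 4: all later steps are safe.* Let $k>3m$, so that $k-n\ge2m$, and suppose that the first $k$ steps are safe. Put $\omega=KL^k/\sqrt n$. By Step 3 and equation (7),

$$\sum_{i=k-n}^k\|\mathbf d_i\|^2\le Cn\omega^2 .$$

Hence $\sum_{i=k-n}^k\|\mathbf d_i\|\le Cn\omega$, and $\|\mathbf d_j\|\le C\omega$ for some $j\in[k-n,k]$. Equation (5) then gives

$$\sigma_k\le\sigma_j\le\frac{\|\mathbf s_j\|}N+\|\mathbf d_j\|\le\|\bar{\mathbf v}_k\|+C\omega .$$

Since $\sigma_k\le CKL^k$ by Step 3, it follows that

$$\Delta_k=\sigma_k^2-\|\bar{\mathbf v}_k\|^2\le C\sigma_k\omega\le Cn^{-0.08}L^{2k}.$$

If $\tau_k\le0$, the step is safe by definition. Otherwise $f_{\rm r}<f_n$, and equation (6) gives $\|\mathbf d_k\|\le Cn^{-0.04}L^k$. By (22), $N\bar x\ge nL^k-\|\mathbf d_k\|$, so $\bar x\ge L^k/2$. Therefore $t\le Cn^{-0.04}\le T$ for large $n$, uniformly in $k$. The step is safe, and the induction is complete. ■

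## 4. Final remarks

For damped reflection, the characteristic roots studied by Han and Neumann describe the actual method on their problem, with no assumption on the order or the types of its steps. For fixed $\alpha<1$ and large $n$, the slow rate they predict is the worst possible, and every well-conditioned anchored simplex attains it. Tuning $\alpha$ within $(0,1)$ improves the worst-case rate from $1-\Theta(n^{-2})$ to $1-(\sqrt6+o(1))n^{-3/2}$, and no further.

We have not determined the worst-case rate for $\alpha\ge1$. At $\alpha=1$, reflections preserve $E$, and Claim 3.2 only reduces the order of $1-\rho$ to the frequency of contractions. We also do not know whether condition (b) of Theorem 3.7 can be dropped for $\frac14\le\alpha<1$, and we do not claim that the random simplices used in ref. [4] satisfy it. Initial simplices that do not have the minimizer as a vertex can lead to expansions, which our arguments do not cover.
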